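\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Mesoscopic Rates of Convergence for the GUE, LUE, and JUE\\
from a Single Differential System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, unified proof of the five rates of convergence obtained by Cai and Taljan for eigenvalue counts of the Gaussian, Laguerre, and Jacobi Unitary Ensembles (GUE, LUE, JUE) in the $L^1$-Wasserstein distance. The rate is $N^{-1}$ at the center of the GUE bulk and $N^{-2}$ at the LUE hard edge with fixed parameter. It is $N^{-2/3}$ at the upper soft edge of each ensemble, where the parameter ratios $a/N$ and $b/N$ are assumed to have finite limits, the first being positive for the JUE. One $2\times2$ differential system describes all three kernels, and after rescaling each rate appears as the size of a perturbation of its coefficients. Cauchy's formula transfers the rate to the counts. No operator factorization and no asymptotic expansion of orthogonal polynomials is used. On the bulk window $[-s,s]$, $s\ge1$, the argument also lowers the bound from $Cs^{10}/N$ to $Cs^3/N$.
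\end{abstract}

\section{Introduction}

\subsection{Rates of Convergence for Point Counts}

Under suitable scalings, the eigenvalues of the classical unitary ensembles converge to the sine, Bessel, and Airy point processes. Cai and Taljan \cite{CT} made this quantitative for the number of eigenvalues in a given set, in five cases. They treat the GUE bulk and the LUE hard edge by factoring the kernels into Hilbert--Schmidt operators and inserting expansions of Hermite and Laguerre functions. For the three soft edges they quote trace norm estimates from \cite{EK,J,JM}, each of which rests on its own Liouville--Green analysis.

We prove all five results by one method, which replaces the quoted estimates as well.

\subsection{Determinantal Point Processes}

A point process on an interval is a \textbf{determinantal point process} (DPP) with kernel $K$ if its correlation functions are $\det(K(x_i,x_j))_{i,j\le n}$. We write $\cN(A)$ for the number of points in a Borel set $A$, so that $\mathbb E\,\cN(A)=\int_AK(x,x)\,dx$.

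All our kernels are real, symmetric, and continuous. For bounded $A$, such a kernel defines a trace class operator $\cK$ on $L^2(A)$ with eigenvalues $1\ge\lambda_1(\cK)\ge\lambda_2(\cK)\ge\dots\ge0$ \cite{Sos}. The only probabilistic fact we need is \cite[Theorem 7]{HKPV}: $\cN(A)$ is distributed as a sum of independent Bernoulli variables with means $\lambda_j(\cK)$.

\subsection{The GUE, LUE, and JUE}

Each ensemble corresponds to a weight $w$ on an interval $X$. Let $p_n$ be the orthonormal polynomials for $w$ with positive leading coefficients, and put $\psi_n=p_n\sqrt w$. The eigenvalues form the DPP with kernel
\begin{equation}\label{CD}
K_N(x,y)=\sum_{n<N}\psi_n(x)\psi_n(y)
=r_N\,\frac{\psi_N(x)\psi_{N-1}(y)-\psi_{N-1}(x)\psi_N(y)}{x-y},\qquad r_N>0,
\end{equation}
by the Christoffel--Darboux formula; see \cite[Chapter 5]{For}. The table gives the weights, together with quantities $Q$, $k$, and $t_\pm$ used throughout.
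\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccccc}
\hline
 & $X$ & $w(t)$ & $Q(t)$ & $k$ & $t_\pm$\\ \hline
GUE & $\mathbb R$ & $e^{-t^2}$ & $1$ & $1$ & $\pm\sqrt{2N}$\\
LUE & $(0,\infty)$ & $t^ae^{-t}$ & $t$ & $1/2$ & $(\sqrt{N+a}\pm\sqrt N)^2$\\
JUE & $(-1,1)$ & $(1-t)^a(1+t)^b$ & $1-t^2$ & $\kappa/2$ & $-\cos(\phi\pm\theta)$\\ \hline
\end{tabular}
\end{center}
Here $a,b\ge0$ are integers, $\kappa=2N+a+b$, and $\phi,\theta\in(0,\pi)$ satisfy $\cos\phi=(a-b)/\kappa$ and $\cos\theta=(a+b)/\kappa$. (An LUE with $-N<a<0$ reduces to this case on exchanging $N$ and $N+a$, which changes neither $t_\pm$ nor the nonzero eigenvalues.)

The limits are the \textbf{sine}, \textbf{Airy}, and \textbf{Bessel point processes}, with kernels
\begin{gather*}
K_{Sine}(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)},\qquad
K_{Ai}(x,y)=\frac{\Ai(x)\Ai'(y)-\Ai'(x)\Ai(y)}{x-y},\\
K_{Bes,a}(x,y)=\frac{J_a(\sqrt x)\sqrt y\,J_a'(\sqrt y)-\sqrt x\,J_a'(\sqrt x)J_a(\sqrt y)}{2(x-y)}.
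\end{gather*}

\subsection{Qualitative Statement of Results}

For random variables $\xi$ and $\tilde\xi$, the $L^1$-Wasserstein distance $W_1(\xi,\tilde\xi)$ is the infimum of $\mathbb E|\xi-\tilde\xi|$ over all couplings. Each result bounds the distance between a rescaled eigenvalue count and the corresponding limiting count by $f(s)N^{-p}$, uniformly over Borel subsets of a window. The window is $[-s,s]$ with $p=1$ in the GUE bulk, $[0,s]$ with $p=2$ at the LUE hard edge for fixed $a$, and $[s,\infty)$ with $p=2/3$ at the soft edges. In the last case $a/N$ and $b/N$ must have finite limits, and for the JUE the limit of $a/N$ must be positive.

\subsection{Outline of Proof}

For $U,V\in\mathbb C^2$ put $U\wedge V=U_1V_2-U_2V_1$. Every kernel above has the form $F(x)\wedge F(y)/(x-y)$, where $F$ solves a linear differential system. After rescaling, the system for finite $N$ is a perturbation of order $N^{-p}$ of the limiting system. We deduce that the two solutions are equally close in a complex neighborhood of the window. The following lemma then finishes the proof. It requires a bound only on the \emph{numerator} of the difference of the kernels.

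\begin{lemma}\label{cauchy}
Let $I$ be a compact interval and let $\Gamma\subset\mathbb C$ be the curve at distance $d>0$ from $I$. Suppose that two DPP kernels satisfy $K(x,y)-\tilde K(x,y)=\omega(x)\omega(y)R(x,y)$ on $I^2$, where $\omega$ is real and bounded, and $R(z,y)$ is jointly continuous and holomorphic in $z$ on and inside $\Gamma$. Then for every Borel set $A\subset I$,
\[
W_1\big(\cN(A),\tilde\cN(A)\big)\le\frac{\sup_I\omega^2}{2d}\oint_\Gamma\ \sup_{y\in I}\big|(z-y)R(z,y)\big|\,|dz|.
\]
\end{lemma}

\begin{proof}
We begin with the coupling of \cite{MM}, also used in \cite{CT}. Generating the $j$th Bernoulli variable of both counts from the same uniform variable gives $W_1\le\sum_j|\lambda_j(\cK)-\lambda_j(\tilde\cK)|$. This sum is at most the trace norm $\|\cK-\tilde\cK\|_1$, by a standard argument. The operator $\mathcal M=\cK+(\tilde\cK-\cK)_+$ dominates both $\cK$ and $\tilde\cK$, so by the min-max principle
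\[
\sum_j|\lambda_j(\cK)-\lambda_j(\tilde\cK)|\le\sum_j\big(2\lambda_j(\mathcal M)-\lambda_j(\cK)-\lambda_j(\tilde\cK)\big)=\|\cK-\tilde\cK\|_1.
\]
Next, Cauchy's formula writes the difference as an integral of rank one kernels:
\[
K(x,y)-\tilde K(x,y)=\frac1{2\pi i}\oint_\Gamma\frac{\omega(x)}{z-x}\cdot\omega(y)R(z,y)\,dz.
\]
The trace norm of a rank one kernel is the product of the $L^2$ norms of its factors. If $x_*$ is the point of $I$ nearest to $z\in\Gamma$, then $|z-x|^2\ge d^2+(x-x_*)^2$ on $I$, so $\int_I|z-x|^{-2}dx\le\pi/d$. Hence the integrand has trace norm at most $(\pi/d)\sup_I\omega^2\,\sup_y|(z-y)R(z,y)|$.
\end{proof}

\section{Statement of Results}

\subsection{Exact Statements}\label{statements}

\begin{theorem}[GUE bulk]\label{bulk}
Let $\cN^{Bulk}_N$ count the points of the DPP with kernel $\frac{\pi}{\sqrt{2N}}K_N\big(\frac{\pi x}{\sqrt{2N}},\frac{\pi y}{\sqrt{2N}}\big)$, where $K_N$ is the GUE kernel. There is an absolute constant $C$ such that for all $N\ge2$, $s>0$, and Borel $A\subset[-s,s]$,
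\[
W_1\big(\cN_N^{Bulk}(A),\cN_{Sine}(A)\big)\le\frac{C\max\{s^3,1\}}{N}.
\]
\end{theorem}

\begin{theorem}[LUE hard edge]\label{hard}
Fix an integer $a\ge0$ and put $\tau_N=1-\frac a{2N}$. Let $\cN_N^{Hard}$ count the points of the DPP with kernel $\frac{\tau_N}{4N}K_N\big(\frac{\tau_Nx}{4N},\frac{\tau_Ny}{4N}\big)$, where $K_N$ is the LUE kernel. There are an integer $N_0$ and a function $h$, depending only on $a$, such that for all $N\ge N_0$, $s>0$, and Borel $A\subset[0,s]$,
\[
W_1\big(\cN_N^{Hard}(A),\cN_{Bes,a}(A)\big)\le\frac{h(s)}{N^2},
\]
and $h(s)\le s^{a+1}$ for all sufficiently small $s$.
\end{theorem}

At the soft edge, $a$ and $b$ may depend on $N$. Put
\[
\eps=N^{-2/3},\qquad \delta=\left(\frac{Q(t_+)^2}{k^2(t_+-t_-)}\right)^{1/3}.
\]
We rescale by $T(x)=\mu+\sigma x$ for the GUE and LUE, and by $T(x)=\tanh(\mu+\sigma x)$ for the JUE, where $\mu\in\mathbb R$ and $\sigma>0$ depend on $N$. Call the scaling \textbf{admissible} if
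\begin{equation}\label{adm}
T(0)=t_++O(\eps\delta),\qquad T'(0)=\delta\,(1+O(\eps)).
\end{equation}

\begin{theorem}[GUE, LUE, and JUE soft edge]\label{soft}
Consider the GUE, or the LUE with $\lim a/N\in[0,\infty)$, or the JUE with $\lim a/N\in(0,\infty)$ and $\lim b/N\in[0,\infty)$. Fix an admissible scaling, and let $\cN_N^{Soft}$ count the points of the DPP with kernel $\sqrt{T'(x)T'(y)}\,K_N(T(x),T(y))$. There are a continuous non-increasing function $g>0$ and integers $n(s)$ such that for all $s\in\mathbb R$, $N\ge n(s)$, and Borel $A\subset[s,\infty)$,
\[
W_1\big(\cN_N^{Soft}(A),\cN_{Ai}(A)\big)\le\frac{g(s)e^{-2s}}{N^{2/3}}.
\]
For the GUE one may take $n(s)=1$.
\end{theorem}

The three scalings of \cite{CT} are admissible, as we check at the end of Section \ref{sec:soft}. Since $g(s)e^{-cs}$ is continuous and non-increasing for $c\ge0$, the theorems above contain Theorems 2.1, 2.2, and 2.4--2.6 of \cite{CT}. The corollaries there on extreme eigenvalues follow as before, because $|\mathbb P(\cN=0)-\mathbb P(\tilde\cN=0)|\le W_1(\cN,\tilde\cN)$.

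We have corrected a few misprints. The bulk statement in \cite{CT} omits the factor $\pi$ that is used in its proof, and the Bessel kernel is given above in its standard form. For the JUE constants we follow their source \cite{J}. In the notation of \cite{CT}, this means $\sin^4$ in place of $\sin^2$ in $y^3(N)$, $u_{N-1}$ in place of $u_{N-1}^{-1}$ in $\mu_J$, and $a,b$ held fixed when $N$ is replaced by $N-1$.

\subsection{Comparison with Other Results}

The rates are those of \cite{CT}; what we add is the proof. Lemma \ref{cauchy} takes the place of the operator factorizations. In the bulk, Gronwall's inequality replaces the Hermite expansion. At the hard edge, analytic dependence on two parameters replaces the expansion of Laguerre functions to second order from \cite{FT}. The rate $N^{-2}$ for the smallest eigenvalue under a shifted scaling goes back to Bornemann \cite{B16}.

The largest saving is at the soft edge. El Karoui \cite{EK}, Johnstone \cite{J}, and Johnstone and Ma \cite{JM} approximate two consecutive orthogonal functions by the Liouville--Green method, compute the normalizing constants, and arrange for errors of order $N^{-1/3}$ to cancel. In our variables no term of that order occurs, and the normalization follows from a positivity argument common to the three ensembles. Higher order expansions, which we do not obtain, are derived by turning point analysis in \cite{B24} and, for Gaussian and Laguerre type weights, by Riemann--Hilbert analysis in \cite{LMZ}.

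Several ingredients are borrowed. The differential system is a constant change of basis in the differentiation formulas used by Tracy and Widom \cite{TW}. Bornemann \cite{BSL} derived all the classical scaling limits from a differential operator, as strong operator limits. Applying Cauchy's formula to an analytic kernel is a familiar device; see \cite{Webb} for a recent use. The Cauchy transforms in Section \ref{sec:soft} are the functions of the second kind, as in \cite{FIK}, and their positivity is that of a Weyl $m$-function. Companion solutions and connection formulas are used to find the constant in an Airy approximation in \cite[Appendix D]{B24}, which is the closest precedent we know for Proposition \ref{size}.

\section{Proofs}

All five cases start from the following exact statement.

\begin{proposition}\label{system}
For each ensemble there is a vector $\Psi=(u,v)$ of real linear combinations of $\psi_N$ and $\psi_{N-1}$ such that $K_N(x,y)=\Psi(x)\wedge\Psi(y)/(x-y)$ and
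\begin{equation}\label{sys}
Q\,u'=k\,(t-t_-)\,v,\qquad Q\,v'=k\,(t-t_+)\,u.
\end{equation}
For the GUE, $|\Psi|^2=\sqrt{N/2}\,(\psi_N^2+\psi_{N-1}^2)$ on $\mathbb R$.
\end{proposition}

\begin{proof}
The Hermite, Laguerre, and Jacobi polynomials satisfy \cite[Sections 4.5, 5.1, 5.5]{Sz}
\begin{gather*}
H_N'=2NH_{N-1},\qquad H_{N-1}'=2tH_{N-1}-H_N,\\
tL_N'=NL_N-(N+a)L_{N-1},\qquad tL_{N-1}'=(t-N-a)L_{N-1}+NL_N,\\
\kappa(1-t^2)P_N'=N(a-b-\kappa t)P_N+2(N+a)(N+b)P_{N-1},\\
\kappa(1-t^2)P_{N-1}'=(N+a+b)\big((a-b+\kappa t)P_{N-1}-2NP_N\big).
\end{gather*}
After multiplication by $\sqrt w$ and normalization, each pair becomes
\[
Q\psi_N'=-\ell\psi_N+\rho_1\psi_{N-1},\qquad Q\psi_{N-1}'=-\rho_2\psi_N+\ell\psi_{N-1}
\]
with constants $\rho_1,\rho_2>0$, where $(\ell,\rho_1\rho_2)$ is, respectively,
\[
(t,\,2N),\qquad\Big(\frac{t-2N-a}2,\ N(N+a)\Big),\qquad
\Big(\frac\kappa2(t+\cos\phi\cos\theta),\ \frac{\kappa^2}4\sin^2\phi\,\sin^2\theta\Big).
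\]
Thus $\ell\pm\rho=k(t-t_\mp)$ for $\rho=\sqrt{\rho_1\rho_2}$. Choose $c_1,c_2>0$ with $c_1c_2=r_N$ and $c_1/c_2=\sqrt{\rho_2/\rho_1}$. Then $c_1\psi_N$ and $c_2\psi_{N-1}$ satisfy the same equations with $\rho$ in place of $\rho_1$ and $\rho_2$, and we take
\[
u=\frac{c_2\psi_{N-1}+c_1\psi_N}{\sqrt2},\qquad v=\frac{c_2\psi_{N-1}-c_1\psi_N}{\sqrt2}.
\]
Adding and subtracting the equations gives \eqref{sys}, and \eqref{CD} gives the kernel. For the GUE, $\rho_1=\rho_2$ and $r_N=\sqrt{N/2}$.
\end{proof}

If $T$ is affine and increasing and $D$ is a constant matrix of determinant one, the kernel rescaled by $T$ is $F(x)\wedge F(y)/(x-y)$ with $F=D\Psi\circ T$. The next three subsections are independent of one another.

\subsection{GUE bulk}

\begin{proof}[Proof of Theorem \ref{bulk}]
We may assume $s\ge1$. By \eqref{sys}, the entire function $F(z)=\Psi(\pi z/\sqrt{2N})$ satisfies
\[
F'=\pi\begin{pmatrix}0&1\\-1&0\end{pmatrix}F+\frac{\pi^2z}{2N}\begin{pmatrix}0&1\\1&0\end{pmatrix}F.
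\]
With $n=\lfloor N/2\rfloor$, the value $H_{2n}(0)=(-1)^n(2n)!/n!$ and Wallis' formula give
\[
|F(0)|^2=\sqrt{\frac N{2\pi}}\binom{2n}{n}4^{-n}=\frac1\pi+O(N^{-1}).
\]
So there is a real $\vartheta$ for which $G(z)=\pi^{-1/2}\big(\sin(\pi z+\vartheta),\cos(\pi z+\vartheta)\big)$ satisfies $|F(0)-G(0)|\le C/N$. This $G$ solves the system without its last term, and $G(x)\wedge G(y)/(x-y)=K_{Sine}(x,y)$.

Suppose first that $s^2\le N$. The fundamental matrix $U(z)=\exp\big(\pi z\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)\big)$ and its inverse have norm at most $e^\pi$ on the strip $|\im z|\le1$. There $V=U^{-1}F$ satisfies $|V'|\le C|z||V|/N$, and Gronwall's inequality on the segment $[0,z]$ gives $|V(z)-V(0)|\le|V(0)|(e^{C|z|^2/N}-1)$. Hence
\[
|F(z)-G(z)|\le Cs^2/N\qquad(|z|\le2s,\ |\im z|\le1).
\]
Both vectors are bounded on this set, so $|F(z)\wedge F(y)-G(z)\wedge G(y)|\le Cs^2/N$ for $z,y$ in it. Lemma \ref{cauchy} with $I=[-s,s]$ and $\omega=d=1$ gives $W_1\le Cs^3/N$.

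If $s^2>N$, we bound $W_1$ by the sum of the means. By \eqref{sys}, the function $K_N(t,t)=(t-t_-)v^2-(t-t_+)u^2$ has derivative $v^2-u^2$, so it is at most $\int|\Psi|^2=\sqrt{2N}$. The rescaled density is therefore at most $\pi$, and $W_1\le2s(\pi+1)\le Cs^3/N$.
\end{proof}

\subsection{LUE hard edge}

\begin{proof}[Proof of Theorem \ref{hard}]
Let $N>a$, and put $F(z)=\big(t_+^{1/2}u(t),\,t_+^{-1/2}v(t)\big)$ with $t=\tau_Nz/(4N)$. Since $t_+t_-=a^2$ and $t_+=4N+2a+O(N^{-1})$, the system \eqref{sys} becomes
\begin{equation}\label{hsys}
2zF_1'=(\lambda z-a^2)F_2,\qquad 2zF_2'=(\eta z-1)F_1,
\end{equation}
where
\[
\lambda=\frac{\tau_Nt_+}{4N}=1+O(N^{-2}),\qquad \eta=\frac{\tau_N}{4Nt_+}=O(N^{-2}).
\]
The vector $G(z)=2^{-1/2}\big(-\sqrt z\,J_a'(\sqrt z),\,J_a(\sqrt z)\big)$ generates $K_{Bes,a}$. By Bessel's equation it solves \eqref{hsys} with $(\lambda,\eta)=(1,0)$.

Both $F$ and $G$ have the form $z^{a/2}\sum_{j\ge0}V_jz^j$, for which \eqref{hsys} reads
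\[
\begin{pmatrix}2j+a&a^2\\1&2j+a\end{pmatrix}V_j=\begin{pmatrix}0&\lambda\\\eta&0\end{pmatrix}V_{j-1},\qquad V_{-1}=0.
\]
This forces $V_0$ to be a multiple of $(-a,1)$. For $j\ge1$ the matrix on the left has determinant $4j(j+a)$, so $V_j$ is determined by $V_{j-1}$, and $|V_j|\le C(|\lambda|+|\eta|)|V_{j-1}|/j$. The series $E(z)=\sum V_jz^j$ with $V_0=(-a,1)$ is therefore entire in $(z,\lambda,\eta)$. Consequently
\[
\mathcal E(x,y;\lambda,\eta)=\frac{E(x)\wedge E(y)}{x-y}
\]
is an entire function of four variables that does not depend on $N$. The rescaled LUE kernel and the Bessel kernel equal
\[
c_N(xy)^{a/2}\mathcal E(x,y;\lambda,\eta)\qquad\text{and}\qquad c_\infty(xy)^{a/2}\mathcal E(x,y;1,0)
\]
for some constants $c_N$ and $c_\infty$.

We compare these constants at the origin. The series of $J_a$ gives $c_\infty\mathcal E(0,0;1,0)=(4^{a+1}a!\,(a+1)!)^{-1}$, while $\sum_{n<N}p_n(0)^2=\frac1{a!}\sum_{n<N}\binom{n+a}a=\frac1{a!}\binom{N+a}{a+1}$. Thus
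\begin{equation}\label{origin}
\frac{c_N\,\mathcal E(0,0;\lambda,\eta)}{c_\infty\,\mathcal E(0,0;1,0)}
=\prod_{j=0}^a\Big(1-\frac a{2N}\Big)\Big(1+\frac jN\Big)=1-\frac{a(a+1)(7a+2)}{24N^2}+O(N^{-3}).
\end{equation}
It follows that $c_N=c_\infty+O(N^{-2})$. Put $R_N(x,y)=c_N\mathcal E(x,y;\lambda,\eta)-c_\infty\mathcal E(x,y;1,0)$. Then the entire functions $N^2R_N$ are uniformly bounded on compact sets.

Apply Lemma \ref{cauchy} with $I=[0,s]$, $d=s$, and $\omega(x)=x^{a/2}$. The contour has length $(2+2\pi)s<9s$, and on it $|z|\le2s$ and $|z-y|\le2s$. For any $N_0>a$ this gives the required bound with
\[
h(s)=9s^{a+1}\sup_{N\ge N_0}\ \sup_{|z|,|y|\le2s}N^2|R_N(z,y)|<\infty.
\]
Finally, \eqref{origin} shows that $N^2|R_N(0,0)|\to a(7a+2)/(24\cdot4^{a+1}a!^2)\le9/384$. Choose $N_0$ so that $N^2|R_N(0,0)|\le1/18$ for $N\ge N_0$. A locally bounded family of holomorphic functions is equicontinuous, so $h(s)\le s^{a+1}$ for small $s$.
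\end{proof}

\subsection{Soft edge}\label{sec:soft}

We first rescale \eqref{sys}. We then show that the rescaled $\Psi$ is close to a multiple $cG$ of $G=(\Ai,\Ai')$, and finally that $c^2$ is close to $1$. We use three facts about Airy functions \cite[Sections 9.2, 9.7]{DLMF}. The vector $G$ decays faster than any exponential in the sector $|\arg z|\le\pi/4$, and with $B=(\Bi,\Bi')$,
\begin{equation}\label{airy}
G\wedge B=\frac1\pi,\qquad \Ai(z)+i\Bi(z)=2e^{i\pi/3}\Ai(e^{-2\pi i/3}z).
\end{equation}

Throughout, the hypotheses of Theorem \ref{soft} hold and $N$ is large. Constants may depend on the limits of $a/N$ and $b/N$ and on the constants in \eqref{adm}. For the JUE, $\phi$ and $\theta$ have limits in $(0,\pi)$, and so does $\phi+\theta$, because $\cos\phi+\cos\theta=2a/\kappa$ has a positive limit. Hence $Q(t_+)\asymp t_+-t_-\asymp1$ and $\sigma\asymp\eps$. For the LUE, $t_+\asymp t_+-t_-\asymp N$. In all three ensembles, the definition of $\delta$ now gives
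\begin{equation}\label{ratio}
\delta\asymp\eps\,(t_+-t_-).
\end{equation}
Put $\br z=1+|z|$, $\Lambda=\eps^{-1/4}$, and $\Omega=\{z:\re z\ge-\Lambda,\ |\im z|\le\Lambda\}$. On $\Omega$ we have $\re T\ge t_+/2$ for the LUE and $|T|<1$ for the JUE. So in each case $\Psi\circ T$ is holomorphic on $\Omega$, and $\im T(z)$ has the sign of $\im z$.

\begin{proposition}\label{rescale}
There is a real diagonal matrix $D$ of determinant one such that the substitution $F=D\Psi\circ T$ turns \eqref{sys} into
\begin{equation}\label{ssys}
F_1'=\alpha F_2,\qquad F_2'=\beta F_1,
\end{equation}
where $\alpha$ and $\beta$ are real and non-decreasing on $[0,\infty)$, and on $\Omega$
\begin{equation}\label{coef}
|\alpha|+|\beta|\le C_0\br z,\qquad|\alpha-1|+|\beta-z|\le C_0\,\eps\br z^2.
\end{equation}
\end{proposition}

\begin{proof}
Take $D=\operatorname{diag}(\gamma,\gamma^{-1})$ with $\gamma^{-2}=k\delta(t_+-t_-)/Q(t_+)$. Then \eqref{ssys} holds with
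\[
\alpha=m\,\frac{T-t_-}{t_+-t_-},\qquad\beta=m\,\frac{T-t_+}{\delta},\qquad m=\frac{T'\,Q(t_+)}{\delta\,Q(T)}.
\]
For the GUE and JUE, $m$ is a constant equal to $1+O(\eps)$. For the LUE it is such a constant times $t_+/T$, and $t_\pm\ge0$. Monotonicity follows.

On $\Omega$ we have $|T'|\le C\delta$ and $|T''|\le C\eps\delta$. By \eqref{adm}, the function $\zeta=(T-t_+)/\delta$ therefore satisfies $\zeta=O(\br z)$ and $\zeta-z=O(\eps\br z^2)$. In all cases $m=O(1)$ and $m-1=O(\eps\br z)$. Since $\beta=m\zeta$ and, by \eqref{ratio}, $\alpha=m(1+O(\eps)\zeta)$, we obtain \eqref{coef}.
\end{proof}

Fix $s_0\le0$ and let $\Sigma=\{z:\re z\ge s_0-1,\ |\im z|\le1\}$. From now on constants, and the meaning of ``large $N$'', may also depend on $s_0$.

\begin{proposition}\label{shape}
There is a real number $c=c(N)$ such that $|F(z)-cG(z)|\le C|c|\,\eps\,e^{-\re z}$ on $\Sigma$.
\end{proposition}

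\begin{proof}
Put $M=2C_0+1$ and $x_0=4M^2+1$. By \eqref{coef} at $x_0$ and monotonicity, $\alpha\ge\frac12$ and $\beta\ge4M^2+\frac14$ on $[x_0,\infty)$. Since $\Ai(x_0)>0$, we can choose $c$ so that $\Delta=F-cG$ has $\Delta_1(x_0)=0$. Then
\[
\Delta'=(\alpha\Delta_2,\ \beta\Delta_1)+f,\qquad f=c\big((\alpha-1)\Ai',\ (\beta-z)\Ai\big),
\]
and $|f(z)|\le C|c|\eps e^{-(M+1)\re z}$ on $\Sigma$. For $x\ge x_0$, using $2M|\Delta_1\Delta_2|\le4M^2\Delta_1^2+\frac14\Delta_2^2$,
\begin{align*}
e^{-2Mx}\big(e^{2Mx}\Delta_1\Delta_2\big)'
&=\alpha\Delta_2^2+\beta\Delta_1^2+2M\Delta_1\Delta_2+f_1\Delta_2+f_2\Delta_1\\
&\ge\tfrac14|\Delta|^2-|f||\Delta|\ \ge\ \tfrac18|\Delta|^2-2|f|^2.
\end{align*}
The function $e^{2Mx}\Delta_1\Delta_2$ vanishes at $x_0$. It also tends to zero at $+\infty$ for each large $N$. Indeed, up to polynomial factors, $F$ decays like a Gaussian for the GUE, like $e^{-\sigma x/2}$ with $\sigma\asymp N^{1/3}$ for the LUE, and like $e^{-a\sigma x}$ with $a\sigma\asymp N^{1/3}$ for the JUE. Multiplying by $e^{2Mx}$ and integrating therefore gives
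\[
\int_{x_0}^\infty e^{2Mx}|\Delta|^2dx\le16\int_{x_0}^\infty e^{2Mx}|f|^2dx\le Cc^2\eps^2.
\]

Let $z\in\Sigma$ with $x=\re z\ge x_0$. By the last bound, some $x'\in[x,x+1]$ has $|\Delta(x')|\le C|c|\eps e^{-Mx}$. Gronwall's inequality on the segment $[x',z]$, with the first bound in \eqref{coef}, gives
\[
|\Delta(z)|\le C|c|\eps\,e^{-Mx}e^{2C_0(x+2)}\le C|c|\eps\,e^{-x}.
\]
The rest of $\Sigma$ is bounded, and there we apply Gronwall's inequality on $[x_0,z]$.
\end{proof}

To find $c$ we use a second solution. For $V\in\mathbb C^2$ write
\[
[V]=\im(\overline{V_1}V_2)=\re V\wedge\im V=\tfrac1{2i}\,\overline V\wedge V.
\]

\begin{lemma}\label{second}
For $N\ge3$, the function
\[
\Phi(t)=\frac1{\pi\sqrt{w(t)}}\int_X\frac{\sqrt{w(x)}\,\Psi(x)}{x-t}\,dx\qquad(\im t>0)
\]
solves \eqref{sys} and satisfies $[\Phi]\ge0$. It extends holomorphically across $X$, and on $X$ we have $\im\Phi=\Psi$ and $[\Phi]=1/\pi$.
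\end{lemma}

\begin{proof}
In terms of $\Pi=\sqrt w\,\Psi$, the system \eqref{sys} reads $(Q\Pi)'=S\Pi$, where $S$ is a matrix polynomial of degree at most one. Write $\mathcal Cf(t)=\int_Xf(x)(x-t)^{-1}dx$. Since $\Pi$ is orthogonal to $1$ and $x$, we have $\mathcal C(q\Pi)=q\,\mathcal C\Pi$ for polynomials $q$ of degree at most two. Since $Q\Pi$ vanishes at both ends of $X$, integration by parts gives $(Q\,\mathcal C\Pi)'=\mathcal C((Q\Pi)')=S\,\mathcal C\Pi$. Thus $\Phi$ solves \eqref{sys}, and it extends across $X$ because $Q\ne0$ there. Stieltjes inversion gives $\im\Phi=\Psi$ on $X$.

The operator $\cK_N$ on $L^2(X)$ is an orthogonal projection that fixes $\sqrt w$. With $\Psi(t)\wedge\Psi(x)=(t-x)K_N(t,x)$, this gives $\Psi\wedge\Phi=-1/\pi$. So $[\Phi]=\re\Phi\wedge\Psi=1/\pi$ on $X$. For $\im t>0$, put $e_t(x)=\sqrt{w(x)}/(x-t)$. Writing $x-y=(x-\bar t)-(y-t)-(t-\bar t)$ and using $\cK_N\sqrt w=\sqrt w$ in the first two terms, we find
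\[
\pi^2|w(t)|\,[\Phi(t)]=\frac1{2i}\iint(x-y)K_N(x,y)\overline{e_t(x)}e_t(y)\,dx\,dy
=\im t\,\big(\|e_t\|^2-\|\cK_Ne_t\|^2\big)\ge0.\qedhere
\]
\end{proof}

\begin{proposition}\label{size}
The number $c$ in Proposition \ref{shape} satisfies $c^2=1+O(\eps)$.
\end{proposition}

\begin{proof}
The vector $Z=D\Phi\circ T$ solves \eqref{ssys}, and $[Z]=[\Phi]\circ T$. Consider it on the segment $z=-1+iy$, $0\le y\le\Lambda$. There \eqref{coef} gives $\re\alpha\ge\frac12$ and $\re\beta\le-\frac12$, so
\[
\frac{d}{dy}[Z]=\re\beta\,|Z_1|^2-\re\alpha\,|Z_2|^2\le-\tfrac12|Z|^2.
\]
By Lemma \ref{second}, $[Z]$ starts at $1/\pi$ and stays non-negative. Hence $\int_0^\Lambda|Z|^2dy\le2/\pi$, and in particular $|Z|\le1$ for some $y_*\in[\Lambda-1,\Lambda]$.

By \eqref{airy}, the Airy solution $Y=G+iB$ satisfies $|Y|\le Ce^{-y}$ on the segment. Integrate the identity
\[
(Z\wedge Y)'=(\alpha-1)Z_2Y_2-(\beta-z)Z_1Y_1
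\]
from $y=0$ to $y=y_*$. By \eqref{coef} and the Cauchy--Schwarz inequality,
\[
|Z(-1)\wedge Y(-1)|\le Ce^{-\Lambda}+C\eps\le C\eps.
\]

Now evaluate everything at $z=-1$, where $Y$ is a fixed nonzero vector. The last bound says that $Z=\nu Y+O(\eps)$ for some $\nu\in\mathbb C$. Since $[Z]=1/\pi=[Y]$, we get $|\nu|=1+O(\eps)$. Taking imaginary parts and using Proposition \ref{shape},
\[
(\im\nu)\,G+(\re\nu)\,B+O(\eps)=\im Z=F=cG+O(|c|\eps).
\]
As $G$ and $B$ are linearly independent, $c$ is bounded, $\re\nu=O(\eps)$, and $\im\nu=c+O(\eps)$. Thus $c^2=|\nu|^2+O(\eps)=1+O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{soft}]
Replacing $F$ by $-F$ if necessary, Propositions \ref{shape} and \ref{size} give $|F-G|\le C\eps e^{-\re z}$ on $\Sigma$. The rescaled kernel is
\[
\chi(x-y)\,\frac{F(x)\wedge F(y)}{x-y},
\]
where $\chi=1$ for the GUE and LUE, and $\chi(\xi)=\sigma\xi/\sinh(\sigma\xi)$ for the JUE. In each case $|\chi(\xi)|\le C$ and $|\chi(\xi)-1|\le C\eps|\xi|$ for $|\im\xi|\le1$. Since $|G(z)|\le C\br z^{-1}e^{-\re z}$ on $\Sigma$, the difference $R$ between this kernel and $K_{Ai}$ satisfies
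\[
|(z-y)R(z,y)|\le C\eps\,e^{-\re z-y}\qquad(z\in\Sigma,\ y\ge s_0).
\]
For $s\ge s_0$, Lemma \ref{cauchy} with $I=[s,s']$ and $\omega=d=1$ bounds the distance between the counts on $A\cap I$ by $C\eps e^{-2s}$, uniformly in $s'$. Both counts on $A$ have finite mean, so we may let $s'\to\infty$.

For the GUE, the finitely many small values of $N$ are absorbed into $C$, because for each of them the two means are $O(e^{-2s})$ for $s\ge s_0$. Finally, let $C^{(j)}$ be the constant obtained for $s_0=-j$, $j=0,1,\dots$, chosen increasing in $j$. We take $g$ piecewise linear with $g(-j)=C^{(j+1)}$, and constant on $[0,\infty)$.
\end{proof}

\paragraph{The scalings of Cai and Taljan.}
It remains to check \eqref{adm} for the choices in \cite{CT}. For the GUE these are $\sigma=2^{-1/2}N^{-1/6}=\delta$ and $\mu=\frac12(\sqrt{2N+1}+\sqrt{2N-1})=t_++O(N^{-3/2})$, which are admissible.

For the other two ensembles, let $t_1,t_2$ and $\delta_1,\delta_2$ be the values of $t_+$ and $\delta$ at the shifted parameters $(N\pm\frac12,a\mp1)$ for the LUE and $(N\pm\frac12,a,b)$ for the JUE. For the LUE, $\mu$ is the harmonic mean of the $t_i$ with weights proportional to $\delta_i^{-1/2}$, and $\sigma$ is a weighted harmonic mean of the $\delta_i$. For the JUE, with $v_i=\delta_i/(1-t_i^2)$, $\mu$ is the mean of the $\tanh^{-1}t_i$ with weights proportional to $1/v_i$, and $\sigma$ is the harmonic mean of the $v_i$.

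Both $t_+$ and $\delta$ are smooth homogeneous functions of $(N,a,b)$ near the limiting direction. The two shifts are opposite and of relative size $O(N^{-1})$, and the normalized weights defining $\mu$ are $\frac12+O(N^{-1})$. Taylor's formula therefore gives
\[
T(0)=t_++O\big(N^{-2}(t_+-t_-)\big),\qquad T'(0)=\delta\,\big(1+O(N^{-1})\big).
\]
By \eqref{ratio}, these estimates imply \eqref{adm}.

\end{document}
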